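# One tower step is not enough: minimax variable selection from a single regression fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Tower PCM (tPCM) and the holdout randomization test (HRT) test all $p$ predictors with a single regression fit, which they perturb one coordinate at a time. We show that this design can waste most of the fit's accuracy. Suppose that a bounded response depends on $s$ predictors, the fit has $L^2$ error $a$, and each variable is tested at level $\alpha\le 1/16$ on $n$ holdout observations. We measure loss by the signal variance that the selected variables fail to explain. For uniform binary predictors and $s\gtrsim\log n$, every valid procedure that evaluates the fit only within Hamming distance $k$ of the data has worst-case loss at least of order
$$\min\{1,\ a^2+sa^2/k^2+s\log(1/\alpha)/n\}.$$
This rate is attained for $k=1$, for $k=\infty$, and for every $k$ when $p\le2s$. Thus tPCM and HRT pay for the squared error of the fit $s$ times. We construct an iterated tPCM that pays for it once, using the same two fits but more predictions. For any known predictor law with Gibbs spectral gap $\gamma$, a suitably tuned version has root expected loss at most $a+O(\sqrt{s\log(1/\alpha)/(\gamma n)})$. With an estimated predictor law, its Type-I error satisfies a finite-sample doubly robust bound.

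## 1 Introduction

### 1.1 Variable selection from one fit

Given predictors $X=(X_1,\dots,X_p)$ with law $\mathcal L$ and a response $Y$, we wish to test
$$H_{0j}:\ Y\perp\!\!\!\perp X_j\mid X_{-j},\qquad j=1,\dots,p.$$
Chakraborty, Zhang and Katsevich (2024) showed that two machine learning fits suffice for all $p$ tests: an estimate $\hat m$ of $m(X)=\mathbb E[Y\mid X]$, and an estimate $\hat{\mathcal L}$ of $\mathcal L$. Their method, tPCM, averages $\hat m$ over one coordinate and checks on held-out data whether anything was lost. They proved that, under regularity conditions, it is asymptotically equivalent to the projected covariance measure test (PCM; Lundborg et al., 2024) and to the HRT (Tansey et al., 2022). We ask how much more power can be extracted from the same two fits.

### 1.2 Criteria for a selection procedure

We condition on the training data, so both fits are fixed, and observe $n$ i.i.d. holdout rows $(X_i,Y_i)$. Outside Examples 1 and 2, $Y$ and $\hat m$ take values in $[0,1]$. Norms and inner products are those of $L^2(\mathcal L)$, and we assume $\|\hat m-m\|\le a$. A possibly randomized procedure returns a set $\hat S\subseteq[p]$. The following definitions treat $\mathcal L$ as known, as in the model-X framework (Candès et al., 2018).

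**Validity.** A procedure is *valid at level $\alpha$* if $\mathbb P(j\in\hat S)\le\alpha$ for every fit, every law of $Y\mid X$, and every $j$ for which $H_{0j}$ holds. Taking $\alpha=0.05/p$ controls the family-wise error rate at $0.05$. We write $\ell=\log(1/\alpha)$.

**Power.** We measure the cost of false negatives by the *missed variance*
$$\mathrm{MV}(S)=\|m-\mathbb E[m(X)\mid X_S]\|^2 .$$
This is the increase in the best possible mean squared error when the unselected variables are discarded.

**Locality.** A procedure has *radius $k$* if it uses $\hat m$ only at points that differ from some $X_i$ in at most $k$ coordinates. Its use of the data is otherwise unrestricted. Radius $\infty$ imposes no restriction.

### 1.3 Existing approaches

Both tPCM and HRT have radius 1, the latter for any loss function and any number of resamples. Power results for related methods usually concern one variable at a time. Lundborg et al. (2024) require the fitted direction for that variable to correlate with the true direction. Katsevich and Ramdas (2022) and Zhang and Janson (2020) relate the performance of a single test or confidence bound to the error of the fit. These results do not determine how the error of a shared fit accumulates over many tests, or whether that accumulation can be avoided. Appendix A discusses other related work and the origins of our techniques.

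### 1.4 Our contributions

*We prove that locality has a polynomial cost in power* (Theorem 1). For uniform binary predictors, every valid radius-1 procedure can miss variance of order $\min\{1,sa^2\}$, even when $n$ is exponentially large in $s$. Removing the factor $s$ requires radius of order at least $\sqrt s$. Table 1 gives the minimax rates (Theorem 4).

| Procedures | Best worst-case missed variance | Matching upper bound |
|---|---|---|
| Radius 1, including tPCM and HRT | $sa^2+s\ell/n$ | all $p\ge s$ |
| Radius $k$ | $a^2+sa^2/k^2+s\ell/n$ | $s\le p\le 2s$ |
| Unrestricted | $a^2+s\ell/n$ | all $p\ge s$ |

*Table 1: Minimax rates, up to constants and truncation at 1, for uniform binary predictors under condition (3). The response depends on at most $s$ predictors.*

For example, suppose $\ell\asymp\log p$ and the fit has the sparse parametric accuracy $a^2\asymp s\log p/n$. The worst-case loss then vanishes for radius-1 procedures only if $n\gg s^2\log p$, whereas $n\gg s\log p$ suffices without the restriction.

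*We attain the unrestricted rate by iterating the tower step.* Our procedure gradually averages the fit over the variables not yet selected. Any accuracy lost by averaging over $X_j$ accumulates as evidence against $H_{0j}$. Once this evidence is significant, the variable is selected and the averaging over it stops. This yields an oracle inequality for any known predictor law with a spectral gap (Theorem 3). When the law is estimated, Type-I error is controlled under a product-rate condition (Theorem 2).

### 1.5 Paper outline

Section 2 reviews the tower step and gives two examples. Section 3 states the lower bounds. Section 4 introduces iterated tPCM, and Section 5 gives the minimax rates. Section 6 discusses limitations. Proofs are in Appendix B. Throughout, $c$ and $C$ denote positive universal constants.

## 2 Background: The tower step and two failures

### 2.1 Tower PCM

Let $E_jg=\mathbb E[g(X)\mid X_{-j}]$ and $D_j=I-E_j$. Both are orthogonal projections. The importance of variable $j$ is $\psi_j=\|D_jm\|^2$, which vanishes under $H_{0j}$. Let $\hat E_j$ and $\hat D_j$ be the corresponding operators under $\hat{\mathcal L}$, and put $\hat m_j=\hat E_j\hat m$. The tPCM statistic is the studentized sum of
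$$R_{ij}=\big(Y_i-\hat m_j(X_i)\big)\,\hat D_j\hat m(X_i).\tag{1}$$

For known uniform binary predictors, the $R_{ij}$ have conditionally independent fair signs under $H_{0j}$. By Hoeffding's inequality, tPCM with critical value $0<z\le\sqrt n$ is then valid at level $e^{-z^2/4}$. Our lower bounds therefore apply to it in finite samples.

We say that $\mathcal L$ has *gap* $\gamma\in(0,1]$ if, for all $U\subseteq[p]$ and $g\in L^2$,
$$\|g-\mathbb E[g\mid X_{U^c}]\|^2\le\frac1\gamma\sum_{j\in U}\|D_jg\|^2.\tag{2}$$
This is a spectral gap for the Gibbs sampler with any set of coordinates held fixed. Independent predictors have gap 1 by the Efron–Stein inequality.

### 2.2 Two examples

In both examples, $X$ is uniform on $\{\pm1\}^p$, its law is known, and $\varepsilon\sim N(0,1)$ is independent of $X$.

**Example 1 (one error cancels every signal).** Let $s\ge2$, $\chi=\prod_{l\le s}X_l$, and
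$$Y=s^{-1/2}\Big(\sum_{l\le s}X_l+\chi\Big)+\varepsilon,\qquad \hat m=s^{-1/2}\Big(\sum_{l\le s}X_l-\chi\Big).$$
The fit has every main effect right, and its squared error is $4/s$. However, $(X_j+\chi)(X_j-\chi)=0$, so for every $j\le s$,
$$R_{ij}=s^{-1/2}\varepsilon_i(X_{ij}-\chi_i).$$
These are exactly the summands obtained under the null model $Y=E_jm+\varepsilon$. Thus tPCM has power equal to its size for every relevant variable and every $n$. PCM with exact nuisance regressions has the same summands.

**Example 2 (rounding).** Let $Y=s^{-1/2}\sum_{l\le s}X_l+\varepsilon$, and let $\hat m$ be $m$ rounded to the grid $\delta\mathbb Z$, with $\delta\le1$. A row contributes to (1) only if flipping $X_j$ changes $\hat m$. This event depends only on $X_{-j}$; call its probability $\pi$. Monotonicity, symmetry and Bessel's inequality give
$$\delta\pi/2\le\langle X_j,\hat m\rangle\le\|\hat m\|/\sqrt s\le 3/(2\sqrt s).$$
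The contributing rows have Kullback–Leibler divergence $n\pi/(2s)$ from the null model $Y=E_jm+\varepsilon$. Hence tPCM has asymptotically trivial power if $n=o(\delta s^{3/2})$, although a correlation test needs only $n\asymp s\ell$.

Either example can be repaired by changing the statistic. The next section shows that no local repair works in general.

## 3 The price of locality

Fix $\mathcal L$, and define
$$\mathcal R_k=\inf_{\hat S}\ \sup\ \mathbb E\,\mathrm{MV}(\hat S).$$
The infimum is over radius-$k$ procedures valid at level $\alpha$. The supremum is over laws of $Y\mid X$ that depend on at most $s$ coordinates and over fits with $\|\hat m-m\|\le a$. We assume
$$0<\alpha\le\tfrac1{16},\qquad 0\le a\le\tfrac12,\qquad 32\log(4n)\le s\le p.\tag{3}$$

**Theorem 1.** *Let $\mathcal L$ be uniform on $\{\pm1\}^p$, and assume (3). For every $k\in\{1,2,\dots,\infty\}$,*
$$\mathcal R_k\ge c\min\Big\{1,\ a^2+\frac{sa^2}{k^2}+\frac{s\ell}n\Big\}.\tag{4}$$

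The middle term is the main one. To obtain it, we build the regression function and the fit from two Gaussian fields. They agree except for a few weak interactions of high order. These interactions make the cross-covariance constant on every Hamming ball of radius $k$, so that locally the response appears not to depend on the signal variables.

**Remark 1.** For $k^2\le s/5$, the bound $c\min\{1,sa^2/k^2\}$ also holds if validity is replaced by false discovery rate control at level $1/4$.

The other two terms apply to all procedures. The next result also records the effect of correlation.

**Proposition 1.** *Assume (3). For every $\gamma\in(0,1]$ there is a law on $\{\pm1\}^p$ with gap $\gamma$, uniform when $\gamma=1$, for which*
$$\mathcal R_\infty\ge\max\Big\{\Big(1-2\alpha-\frac1{16n}\Big)a^2,\ \ c\min\Big(1,\frac{s\ell}{\gamma n}\Big)\Big\}.$$

## 4 Paying for the error once: Iterated tower PCM

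### 4.1 The algorithm

Fix $T\ge0$ and put $\eta=T/n$. For $U\subseteq[p]$, define
$$P_U=\Big(I+\eta\sum_{j\in U}\hat D_j\Big)^{-1}.$$
Expanding the inverse as a geometric series shows that $P_U$ is a Markov kernel. It performs a geometric number of Gibbs updates, with mean $\eta|U|$, at uniformly chosen coordinates of $U$. In particular, it preserves the class of $[0,1]$-valued functions.

**Algorithm 1: Iterated tower PCM**

*Input:* holdout data, fits $\hat m$ and $\hat{\mathcal L}$, level $\alpha$, time $T$.

1. Set $g_0=\hat m$ and $V_{0j}=0$ for all $j$.
2. For $i=1,\dots,n$:
   - Let $U_i=\{j:\max_{u<i}V_{uj}<4\ell\}$ be the variables not yet selected.
   - Set $g_i=P_{U_i}g_{i-1}$ and $\xi_{ij}=\hat D_jg_i$.
   - For every $j$, set $V_{ij}=V_{i-1,j}+Z_{ij}$, where
   $$Z_{ij}=\big(Y_i-\hat m_j(X_i)\big)\xi_{ij}(X_i)-\tfrac12\xi_{ij}(X_i)^2.$$
3. Return $p_j=\exp(-\tfrac14\max_{0\le i\le n}V_{ij})$ and $\hat S=\{j:p_j\le\alpha\}$.

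For $T=0$ this is a sequential form of tPCM, with radius 1.

### 4.2 Computational cost

No refitting is needed. The value $g_i(x)$ is the mean of $\hat m$ at the end of a chain that starts at $x$ and applies $P_{U_i},\dots,P_{U_1}$ in turn. For predictors with finite alphabets, each required value may be replaced by an average over $n$ fresh runs of this chain. All results of this section hold for that implementation (Appendix B.2). For binary predictors it uses $O(n^2p)$ predictions, each preceded on average by at most $pT$ Gibbs updates. By comparison, tPCM uses $O(np)$ predictions.

### 4.3 Type-I error control

Suppose that
$$\chi^2\big(\hat{\mathcal L}(X_j\mid X_{-j}),\,\mathcal L(X_j\mid X_{-j})\big)\le b_j^2<\infty\quad\text{almost surely},$$
and put $\kappa_j=b_j^2(1+b_j^2)$.

**Theorem 2.** *Under $H_{0j}$, for every $T\ge0$ and $u\in(0,1)$,*
$$\mathbb P(p_j\le u)\le u\exp(n\kappa_ja^2/2).$$

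The $p$-values are thus valid when $\hat{\mathcal L}=\mathcal L$. They are valid up to a factor $1+o(1)$ at all levels when $b_j=O(1)$ and $ab_j=o(n^{-1/2})$.

### 4.4 Power

Define
$$\lambda=\frac{8\ell+2}n,\qquad \Delta=\sum_{j=1}^p\min\{\psi_j,\lambda\}.$$
If $m$ depends on at most $s$ coordinates, then $\Delta\le s\lambda$. The following theorem needs no sparsity assumption.

**Theorem 3.** *Suppose $\hat{\mathcal L}=\mathcal L$ has gap $\gamma$. For every $T>0$,*
$$\sqrt{\mathbb E\,\mathrm{MV}(\hat S)}\le\Big(1+\frac2{\gamma T}\Big)\sqrt{a^2+T\Delta}.$$

**Corollary 1.** *Under the same assumptions, $T=2/\gamma$ gives $\mathbb E\,\mathrm{MV}(\hat S)\le4a^2+8\Delta/\gamma$. If $r>0$ and $r^2\ge\Delta/\gamma$, then $T=(2/\gamma)\max\{1,a/r\}$ gives*
$$\sqrt{\mathbb E\,\mathrm{MV}(\hat S)}\le a+3r.$$

Up to the remainder $3r$, the significant variables support a predictor as accurate as the black box itself. This holds even if the black box is inconsistent. By Proposition 1, neither the coefficient of $a$ nor the order $\sqrt{s\ell/(\gamma n)}$ of the remainder can be improved in general.

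The rate survives estimation of the predictor law if the conditional errors are small in total.

**Proposition 2.** *Suppose $\mathcal L$ has gap $\gamma$, $m$ depends on at most $s$ coordinates, and $\sum_j\kappa_j\le\gamma/8$. Then $T=1/\gamma$ gives $\mathbb E\,\mathrm{MV}(\hat S)\le20a^2+12s\lambda/\gamma$.*

## 5 Minimax rates

**Theorem 4.** *Let $\mathcal L$ be uniform on $\{\pm1\}^p$, and assume (3). If $k=1$, or $k=\infty$, or $p\le2s$, then*
$$\mathcal R_k\asymp\min\Big\{1,\ a^2+\frac{sa^2}{k^2}+\frac{s\ell}n\Big\},$$
*with universal constants.*

Algorithm 1 attains the two endpoints. Intermediate radii use an accelerated iteration, given in Appendix B.3.

## 6 Discussion

A single error in a shared fit can disrupt many one-coordinate tests at once. Theorem 1 shows that all local procedures have this weakness, and Theorem 3 shows that the two fits used by tPCM already contain enough information to overcome it.

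The lower bounds are worst-case statements that assume nothing about the fit beyond its accuracy. We have not measured the gain for particular learners, and Algorithm 1 requires substantially more resampling than tPCM. Two questions remain open. One is the minimax rate at intermediate radii when $p\gg s$. The other is whether Proposition 2 can be proved under only the coordinatewise product condition of Theorem 2.

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Chakraborty, A., Zhang, J. and Katsevich, E. (2024). Doubly robust and computationally efficient high-dimensional variable selection. arXiv:2409.09512.

Chambolle, A. and Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40.

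Covert, I., Lundberg, S. and Lee, S.-I. (2020). Understanding global feature contributions with additive importance measures. *NeurIPS*.

De, A., Mossel, E. and Neeman, J. (2019). Junta correlation is testable. *FOCS*.

Grünwald, P., Henzi, A. and Lardy, T. (2024). Anytime-valid tests of conditional independence under model-X. *J. Amer. Statist. Assoc.* 119.

Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. *Electron. J. Stat.* 16.

Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The projected covariance measure for assumption-lean variable significance testing. *Ann. Statist.* 52.

Nadimpalli, S. and Patel, S. (2024). Optimal non-adaptive tolerant junta testing via local estimators. arXiv:2404.13502.

Pallavoor, R. K. S., Raskhodnikova, S. and Waingarten, E. (2022). Approximating the distance to monotonicity of Boolean functions. *Random Structures & Algorithms* 60.

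Reyero-Lobo, A., Meziu, M., Arias, S. U. and Grünwald, P. (2026). Sequential conditional independence testing with machine learning models. arXiv:2610.11388.

Shaer, S., Maman, G. and Romano, Y. (2023). Model-X sequential testing for conditional independence via testing by betting. *AISTATS*.

Shaer, S. and Romano, Y. (2023). Learning to increase the power of conditional randomization tests. *Machine Learning* 112.

Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

Tansey, W., Veitch, V., Zhang, H., Rabadan, R. and Blei, D. M. (2022). The holdout randomization test for feature selection in black box models. *J. Comput. Graph. Statist.* 31.

Zhang, L. and Janson, L. (2020). Floodgate: inference for model-free variable importance. arXiv:2007.01283.

Zheng, C. and Raskutti, G. (2026). MinShap: a Shapley-based framework for feature redundancy. arXiv:2604.15107.

## Appendix A: Additional related work

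**Black-box inference.** Minimax analysis given only the accuracy of a pilot fit follows Balakrishnan et al. (2023). Shaer and Romano (2023) improve power by changing the training objective, whereas we keep the fit fixed. Shapley methods also remove many coordinates at once (Covert et al., 2020; Zheng and Raskutti, 2026). We are not aware of a minimax analysis of missed variance for them.

**Sequential tests.** Testing conditional independence with nonnegative supermartingales is due to Shaer et al. (2023) and Grünwald et al. (2024). Reyero-Lobo et al. (2026) give robustness bounds for such tests in terms of products of errors. Theorem 2 is a supporting result of this kind. The new element in Algorithm 1 is the coupling of the $p$ tests through one evolving regression function.

**Boolean functions.** Smoothing by random resampling is a standard tool in junta testing (De et al., 2019). Nadimpalli and Patel (2024) use smoothing with some coordinates held fixed, and identify the square-root radius needed to estimate a function's mean locally. Lower bounds through random functions that agree in law on Hamming balls appear there and in Pallavoor et al. (2022). Those problems involve one function and no response. Our interpolation at square nodes adapts Špalek (2008), and the iteration in Appendix B.3 is modeled on primal–dual methods (Chambolle and Pock, 2011).

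## Appendix B: Proofs

We use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$.

### B.1 Proofs of results in Section 3

Put $d=\lfloor s/2\rfloor$ and $d'=s-d$. By (3), $s\ge45$, so $d\ge2s/5$ and $d'\ge23$. All responses in this subsection are Bernoulli.

**Proof of Proposition 1.** Let the pairs $(X_j,X_{j+d})$, $j\le d$, be independent, each consisting of two uniform signs with correlation $1-\gamma$. Let the remaining coordinates be independent uniform signs.

On functions of one pair, $D_j+D_{j+d}$ has eigenfunctions
$$1,\qquad x_j+x_{j+d},\qquad x_j-x_{j+d},\qquad x_jx_{j+d}-(1-\gamma),$$
with eigenvalues $0,\gamma,2-\gamma,2$. So (2) holds when $U$ is one pair, and it is immediate when $U$ is a singleton. The Efron–Stein inequality across the independent blocks, conditionally on $X_{U^c}$, gives (2) in general.

*First bound.* Take $\hat m=1/2$ and $m=1/2+ax_1f(x_2,\dots,x_d)$, where the values of $f$ are independent fair signs. The $n$ observed arguments of $f$ are distinct except with probability at most $n^22^{-d}\le1/(16n)$. When they are distinct, averaging over $f$ makes the responses independent fair coins, as under the global null.

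Hence neither $1$ nor $1+d$ is selected with probability at least $1-2\alpha-1/(16n)$. On that event $\mathrm{MV}(\hat S)=a^2$. Some realization of $f$ has risk at least the average.

*Second bound.* Take
$$\hat m=m=\frac12+\theta\sin\Big(d^{-1/2}\sum_{j\le d}x_j\Big),\qquad\theta^2=\min\Big\{\frac1{16},\frac{3d\ell}{128\gamma n}\Big\}.$$
For $j\le d$, we have $\psi_j\le(\theta^2/d)(1-(1-\gamma)^2)\le2\gamma\theta^2/d$. The model with regression function $E_jm\in[1/4,3/4]$ satisfies $H_{0j}$. The Kullback–Leibler divergence to this model is at most $16n\psi_j/3\le\ell/4$. Data processing gives $\mathbb P(j\in\hat S)\,\ell\le\ell/4+\log2$, so $\mathbb P(j\in\hat S)\le1/2$.

Variable $j+d$ is null, so both members of the pair are missed with probability at least $7/16$. In that case $x_j$ is orthogonal to all functions of $X_{\hat S}$. The functions $x_1,\dots,x_d$ are orthonormal, and
$$\langle m,x_j\rangle=\theta\sin(d^{-1/2})\cos^{d-1}(d^{-1/2})\ge\frac\theta{3\sqrt d}.$$
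Bessel's inequality gives $\mathbb E\,\mathrm{MV}(\hat S)\ge7\theta^2/144$. ∎

**Lemma 1.** *Let $h\ge2$ be an integer, and let $t_i=hi^2$ for $1\le i\le k$. There are weights $\beta_i$ with $\sum_i|\beta_i|\le4/h$ such that $q(1)=\sum_i\beta_iq(t_i)$ for every polynomial $q$ of degree at most $k$ with $q(0)=0$.*

*Proof.* Lagrange interpolation of $q(t)/t$ gives the identity with $\beta_i=L_i/t_i$, where $L_i=\prod_{l\ne i}(t_l-1)/(t_l-t_i)$. Moreover,
$$|L_i|\le\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(k!)^2}{(k-i)!(k+i)!}\le2.$$
Finally, $\sum_i i^{-2}\le2$. ∎

**Proof of Theorem 1.** By Proposition 1, it suffices to prove $\mathcal R_k\ge c\min\{1,sa^2/k^2\}$. If $2k^2>d$, then $sa^2/k^2\le5a^2$ and Proposition 1 applies again. So assume $2k^2\le d$ and $a>0$. Set
$$h=\lfloor d/k^2\rfloor\ge\max\{2,\ s/(5k^2)\},\qquad v=\min\{1/16,\ ha^2/100\}.$$
Using Lemma 1, define $\nu_0=\nu_1=v$, $\nu_{t_i}=-v\beta_i$, and $\nu_t=0$ for all other $t\le d$. Write $\nu_*=\sum_t\nu_t$ and $\bar\nu=\sum_t|\nu_t|$, so that $|\nu_*|\le\bar\nu\le4v\le1/4$.

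*Step 1: two random models.* Write $z$ for the first $d$ coordinates of $x$. Write $w$ for the next $d'$, which we call the context. With independent standard normal variables $\zeta_{w,A}$, $A\subseteq[d]$, define
$$H_t(z,w)=\binom dt^{-1/2}\sum_{|A|=t}\zeta_{w,A}\prod_{l\in A}z_l,$$
$$G=\sum_t|\nu_t|^{1/2}H_t,\qquad M=\sum_t\operatorname{sign}(\nu_t)|\nu_t|^{1/2}H_t.$$
In both models, $\hat m=\Phi(G)$, where $\Phi$ is the standard normal distribution function, and $Y=\mathbf 1\{Y^*>0\}$. With independent standard normal noise $\varepsilon$, let
$$\text{alternative: }\ Y^*=M(X)+\varepsilon,\qquad\quad\text{null: }\ Y^*=\frac{\nu_*}{\sqrt v}H_0(X)+\sigma\varepsilon.$$
Here $\sigma^2=1+\bar\nu-\nu_*^2/v$, which is positive because $\nu_*^2/v\le16v\le1$. Since $H_0$ depends only on $w$, every realization of the null model satisfies $H_{0j}$ for all $j\le d$.

Under the alternative, $m=\Phi(M)$. The Lipschitz constant of $\Phi$ is $(2\pi)^{-1/2}$, so
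$$\mathbb E\|\hat m-m\|^2\le\frac4{2\pi}\sum_{t:\nu_t<0}|\nu_t|\le\frac{8v}{\pi h}\le\frac{a^2}{32}.$$
Thus the event $\mathcal A=\{\|\hat m-m\|\le a\}$ has probability at least $31/32$.

*Step 2: the models agree locally.* Suppose $z$ and $z'$ differ in $r$ coordinates. Expanding the product of signs gives
$$\mathbb E[H_t(z,w)H_t(z',w)]=\sum_{l=0}^r(-2)^l\binom rl\frac{t(t-1)\cdots(t-l+1)}{d(d-1)\cdots(d-l+1)}.$$
This is a polynomial in $t$ of degree at most $r$, equal to 1 at $t=0$. Apply Lemma 1 to this polynomial minus 1. It follows that
$$\operatorname{Cov}\big(M(z,w),G(z',w)\big)=\nu_*\qquad\text{whenever }r\le k.$$
In both models, therefore, the latent response at $(z,w)$ has variance $1+\bar\nu$, and has covariance $\nu_*$ with each such $G(z',w)$. The field $G$ is the same in both models. Hence the centered Gaussian vector consisting of $Y^*$ and these values of $G$ has the same law in both.

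Since $k\le d'/4$, Hoeffding's inequality shows that the observed contexts are pairwise more than $k$ apart, except with probability at most $\frac12n^2e^{-d'/8}\le1/32$. Condition on predictor rows with this property. The procedure then sees a function of $n$ independent vectors of the above kind, together with values of $G$ in contexts that contain no row. Those values are independent of the $n$ vectors and have the same law in both models.

The output therefore has the same conditional law in both models. By validity, under the alternative,
$$\mathbb P(j\in\hat S)\le\alpha+\tfrac1{32},\qquad j\le d,\tag{5}$$
where the probability includes the draw of the fields.

*Step 3: the missed variables matter.* Let $c_j(w)$ be the average of $z_jm(z,w)$ over $z$, and let $Q_j=2^{-d'}\sum_wc_j(w)^2$. The functions $z_jc_j(w)$ are mutually orthogonal. Those with $j\notin\hat S$ are also orthogonal to every function of $X_{\hat S}$. Bessel's inequality gives
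$$\mathrm{MV}(\hat S)\ge\sum_{j\le d}Q_j\mathbf 1\{j\notin\hat S\}.$$
Gaussian integration by parts gives
$$\mathbb E[c_j(w)\zeta_{w,\{j\}}]=\sqrt{\frac v{2\pi(1+\bar\nu)d}},$$
so $\mathbb Ec_j(w)^2\ge v/(8d)$. Since $|\Phi(M)-1/2|\le|M|/\sqrt{2\pi}$, Jensen's inequality gives $\mathbb Ec_j(w)^4\le3\bar\nu^2/(4\pi^2)\le5v^2/4$. The $c_j(w)$ are independent across contexts, so by Chebyshev's inequality,
$$\mathbb P\Big(Q_j<\frac v{16d}\Big)\le320\,d^2\,2^{-d'}\le\frac1{32}.$$
The last step uses $d\le d'$ and $d'\ge23$. Combining this with (5), the worst-case risk is at least
$$\mathbb E[\mathrm{MV}(\hat S)\mathbf 1_{\mathcal A}]\ge\frac v{16}\Big(1-\alpha-\frac3{32}\Big)\ge\frac v{20}.$$
Since $v\ge\min\{1/16,\,sa^2/(500k^2)\}$, the theorem follows. ∎

**Proof of Remark 1.** Let $F=|\hat S\cap[d]|$. The null model has at most $d'$ nonnull variables, so its false discovery proportion is at least $F/s$. Hence $\mathbb EF/d\le s/(4d)\le5/8$ under that model. The preceding proof uses (5) only after averaging over $j\le d$. It therefore gives the bound $\frac v{16}(1-\frac58-\frac3{32})$. ∎

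### B.2 Proofs of results in Section 4

**Lemma 2.** *For bounded $f$ and $g$, $\ |\langle\hat D_jg,\hat E_jf\rangle|\le\sqrt{\kappa_j}\,\|\hat D_jg\|\,\|f\|$.*

*Proof.* Let $\xi=\hat D_jg$, and let $w$ be the density of the estimated conditional law with respect to the true one. Since $\hat E_j\xi=0$,
$$|E_j\xi|=|E_j[(1-w)\xi]|\le b_j\sqrt{E_j\xi^2},\qquad|\hat E_jf|=|E_j[wf]|\le\sqrt{(1+b_j^2)E_jf^2}.$$
Multiply these bounds, integrate, and apply Cauchy–Schwarz. ∎

The set $U_i$ and the function $g_i$ are determined before row $i$ is seen. Write $\mathbb E_{i-1}$ for expectation given this past.

**Proof of Theorem 2.** Abbreviate $r=Y_i-\hat m_j(X_i)$ and $\xi=\xi_{ij}(X_i)$. Both lie in $[-1,1]$, so $Z_{ij}\le1/2$ and $|Z_{ij}|\le3|\xi|/2$. Using $e^x\le1+x+\frac23x^2$ for $x\le1/2$, we obtain
$$e^{Z_{ij}/4}\le1+r\xi/4-\xi^2/32.$$
Under $H_{0j}$, we have $m-\hat m_j=\hat E_j(m-\hat m)$. Lemma 2 gives
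$$\mathbb E_{i-1}e^{Z_{ij}/4}\le1+\tfrac14\sqrt{\kappa_j}\,a\|\xi_{ij}\|-\tfrac1{32}\|\xi_{ij}\|^2\le1+\kappa_ja^2/2.$$
Apply Ville's inequality to $\exp(V_{ij}/4-i\kappa_ja^2/2)$. ∎

For the power results, define
$$\rho_i=\|g_i-m\|^2,\qquad\mathcal E_i=\sum_{j\in U_i}\|\xi_{ij}\|^2,\qquad\Lambda=\mathbb E\,\mathrm{MV}(\hat S),$$
$$\mu_{ij}=\mathbb E_{i-1}Z_{ij}=\langle\xi_{ij},m-\hat m_j\rangle-\tfrac12\|\xi_{ij}\|^2.$$

**Lemma 3.** *If $\mathcal L$ has gap $\gamma$, then for all $1\le i\le n$ and all $j$,*
$$\rho_i\le\rho_{i-1}+2\eta\sum_{l\in U_i}\Big(\mu_{il}-\tfrac12\|\xi_{il}\|^2+\langle\xi_{il},\hat E_l(\hat m-g_i)\rangle\Big),\tag{6}$$
$$\mathbb E\sum_{u\le i}\mathbf 1\{j\in U_u\}\mu_{uj}\le4\ell+1,\tag{7}$$
$$\sqrt\Lambda\le\sqrt{\mathbb E\rho_i}+\sqrt{\mathbb E\mathcal E_i/\gamma}.\tag{8}$$

*Proof.* By the definition of $P_U$, we have $g_{i-1}=g_i+\eta\sum_{l\in U_i}\xi_{il}$. Expanding the square gives
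$$\rho_i\le\rho_{i-1}+2\eta\sum_{l\in U_i}\langle\xi_{il},m-g_i\rangle.$$
Substituting $m-g_i=(m-\hat m_l)+\hat E_l(\hat m-g_i)-\xi_{il}$ proves (6).

The left side of (7) is the expectation of the score of variable $j$, stopped when it first reaches $4\ell$. Its increments are at most $1/2$, so this expectation is at most $4\ell+1/2$.

For (8), write $m=(m-g_i)+g_i$, and project onto the orthogonal complement of the functions of $X_{\hat S}$. Apply (2) to $g_i$ with $U=\hat S^c\subseteq U_i$, and note that $\|D_jg_i\|\le\|\hat D_jg_i\|$. This gives $\sqrt{\mathrm{MV}(\hat S)}\le\sqrt{\rho_i}+\sqrt{\mathcal E_i/\gamma}$ for every realization. Minkowski's inequality completes the proof. ∎

**Proof of Theorem 3.** When $\hat{\mathcal L}=\mathcal L$, the last inner product in (6) vanishes, and
$$\mu_{ij}=\tfrac12\big(\psi_j-\|D_j(g_i-m)\|^2\big)\le\psi_j/2.\tag{9}$$
Sum (6), and bound each variable's contribution using the better of (7) and (9). For every $i$,
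$$\mathbb E\rho_i+\eta\sum_{u\le i}\mathbb E\mathcal E_u\le A:=a^2+T\Delta.$$
If $A=0$, then (8) gives $\Lambda=0$. Otherwise put
$$x_i=\Big(A-\eta\sum_{u\le i}\mathbb E\mathcal E_u\Big)^{1/2},\qquad y_i=\sqrt\Lambda-x_i.$$
The sequence $y_i$ is nondecreasing, and we may assume $y_0=\sqrt\Lambda-\sqrt A>0$. Since $\mathbb E\rho_i\le x_i^2$, inequality (8) gives
$$\eta\gamma y_i^2\le\eta\,\mathbb E\mathcal E_i=x_{i-1}^2-x_i^2\le2\sqrt A\,(y_i-y_{i-1}).$$
Consequently,
$$\frac1{y_{i-1}}-\frac1{y_i}\ge\frac{y_i-y_{i-1}}{y_i^2}\ge\frac{\eta\gamma}{2\sqrt A}.$$
Summing over $i$ yields $y_0\le2\sqrt A/(\gamma T)$, as claimed. ∎

**Proof of Corollary 1.** The first statement follows by substitution. For the second, if $a\ge r$, Theorem 3 gives the bound
$$(1+r/a)\sqrt{a^2+2ar}\le(a+r)^2/a\le a+3r.$$
If $a<r$, it gives $2\sqrt{a^2+2r^2}$. This is convex in $a$, and is at most $a+3r$ at both $a=0$ and $a=r$. ∎

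**Proof of Proposition 2.** By Lemma 2,
$$\langle\xi_{ij},\hat E_j(\hat m-g_i)\rangle\le\tfrac14\|\xi_{ij}\|^2+\kappa_j\|\hat m-g_i\|^2\le\tfrac14\|\xi_{ij}\|^2+2\kappa_j(a^2+\rho_i).$$
If $m$ does not depend on $x_j$, the same lemma gives $\mu_{ij}\le\kappa_ja^2/2$. For the other variables, use (7). With $\kappa=\sum_j\kappa_j$ and $\bar\rho=\max_i\mathbb E\rho_i$, summing (6) gives
$$\mathbb E\rho_i+\frac\eta2\sum_{u\le i}\mathbb E\mathcal E_u\le(1+5T\kappa)a^2+Ts\lambda+4T\kappa\bar\rho.$$
Since $T\kappa\le1/8$, both $\bar\rho$ and the right side are at most $A'=\frac{13}4a^2+2s\lambda/\gamma$. Hence some $i$ has $\mathbb E\mathcal E_i\le2\gamma A'$, and (8) gives $\Lambda\le6A'$. ∎

**The Monte Carlo implementation.** For each $(i,j)$ and each possible value $x$ of $X_j$, estimate $g_i(x,X_{i,-j})$ from $n$ independent runs. Apply $\hat D_j$ to these estimates to obtain $\tilde\xi_{ij}$.

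Given the past and the simulation seeds, the estimates define a fixed $[0,1]$-valued function. The proof of Theorem 2 therefore applies unchanged.

Given the past and the current row, $\tilde\xi_{ij}(X_i)$ is unbiased for $\xi_{ij}(X_i)$. It is a linear combination of independent averages, each with variance at most $1/(4n)$, whose squared coefficients sum to at most 2. The mean increment is thus at least $\mu_{ij}-1/(4n)$. The left side of (7) is then at most $4\ell+1/2+1/4$, so (7) still holds. Relations (6), (8) and (9) concern only the exact functions $g_i$ and are unaffected.

### B.3 Proof of Theorem 4

The lower bound is Theorem 1. The empty selection has loss at most $1/4$, which accounts for the truncation. The case $k=\infty$ follows from Theorem 2 and Corollary 1.

**Radius 1.** Use Algorithm 1 with $T=0$. By (9), $\mu_{ij}\ge(\psi_j-a^2)/2$. If $\psi_j>a^2$, then (7) gives $(\psi_j-a^2)\mathbb P(j\notin\hat S)\le\lambda$. In all cases, therefore, $\psi_j\mathbb P(j\notin\hat S)\le a^2+\lambda$. Applying (2) to $m$ gives $\Lambda\le s(a^2+\lambda)$.

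**Intermediate radii.** Suppose $p\le2s$. We may replace $k$ by $\min\{k,\lfloor\sqrt p\rfloor\}$, since $p/\lfloor\sqrt p\rfloor^2\le4$. We may then assume $k\le n$, since otherwise $s\ell/n\ge1$. It suffices to construct a valid radius-$k$ procedure with
$$\Lambda\le C\big(pa^2/k^2+s\ell/n\big).$$

*The procedure.* Form $k$ disjoint blocks of $N=\lfloor n/k\rfloor\ge n/(2k)$ rows. Put $\omega=(2p)^{-1/2}$ and $\theta=1/(40\omega k)$, and let $\operatorname{clip}$ denote truncation to $[-1/2,1/2]$. Start from $g^0=\hat m$, $y_j^0=0$ and $V_j^0=0$. In round $t=1,\dots,k$:

1. For each unselected $j$, set $y_j^t=y_j^{t-1}+\omega D_jg^{t-1}$ and
$$V_j^t=V_j^{t-1}+\sum_{i\in\text{block }t}\log\Big(1+Y_i\operatorname{clip}\big(\theta y_j^t(X_i)\big)\Big).$$
2. Select every such $j$ with $V_j^t\ge\ell$.
3. Set $g^t=g^{t-1}-\omega\sum_jy_j^t$, summing over the variables that remain unselected.

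Given the selection history, $g^t(x)$ and $y_j^t(x)$ involve $\hat m$ only within distance $t$ of $x$. The procedure therefore has radius $k$. Each $y_j^t$ is odd in $x_j$. Under $H_{0j}$, the process $e^{V_j^t}$, stopped at selection, is thus a martingale, and Ville's inequality gives validity.

*Bounding the accumulated signal.* Let $\tau_j\in\{0,\dots,k\}$ be the number of rounds that $j$ completes without being selected. Put $\mu_j^t=\langle y_j^t,m\rangle$ and
$$B_j^t=N\sum_{u\le t}\Big(\theta\mu_j^u-\tfrac52\theta^2\|y_j^u\|^2\Big),\qquad\Xi_j=\max_{0\le t\le\tau_j}B_j^t.$$
We have $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, and $|x-\operatorname{clip}(x)|\le x^2/2$ for all $x$. Hence, for a fixed function $y$,
$$\mathbb E\big[(1+Y\operatorname{clip}(\theta y(X)))^{-1}\big]\le\exp\big(-\theta\langle y,m\rangle+\tfrac52\theta^2\|y\|^2\big).$$
So $\exp(B_j^t-V_j^t)$, stopped at selection, is a supermartingale. Integrating Ville's inequality gives $\mathbb E\max_t(B_j^t-V_j^t)\le1$. Since $V_j^t<\ell$ for $t\le\tau_j$, it follows that $\mathbb E\Xi_j\le\ell+1$. If $m$ does not depend on $x_j$, then every $\mu_j^t$ vanishes and $\Xi_j=0$. Therefore
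$$\sum_j\mathbb E\Xi_j\le s(\ell+1).\tag{10}$$

*An energy identity.* Let $e^t=g^t-m$. The updates give
$$\|e^t\|^2-\|e^{t-1}\|^2=-\omega\sum_{j:\tau_j\ge t}\langle y_j^t,\,g^t+g^{t-1}-2m\rangle,$$
$$\|y_j^t\|^2-\|y_j^{t-1}\|^2=\omega\langle g^{t-1},\,y_j^t+y_j^{t-1}\rangle.$$
The second identity uses $D_jy_j^t=y_j^t$. Fix $K\le k$, write $\sigma_j=\min\{\tau_j,K\}$, and sum both identities to obtain
$$\|e^K\|^2+\sum_j\|y_j^{\sigma_j}\|^2=\|e^0\|^2+\omega\sum_j\Big(\sum_{t\le\sigma_j}\mu_j^t+\sum_{t<\sigma_j}\mu_j^t-\langle y_j^{\sigma_j},e^{\sigma_j}\rangle\Big).\tag{11}$$
Define
$$\mathcal H=\max_{0\le K\le k}\Big(\|e^K\|^2+\tfrac12\sum_j\|y_j^{\min\{\tau_j,K\}}\|^2\Big).$$
Since $p\omega^2=1/2$, the last inner products in (11) contribute at most $\frac12\sum_j\|y_j^{\sigma_j}\|^2+\mathcal H/4$. Each of the two partial sums of $\mu_j^t$ is at most
$$\frac{\Xi_j}{N\theta}+\frac52\theta\sum_{t\le\tau_j}\|y_j^t\|^2.$$
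Also, $\sum_j\sum_{t\le\tau_j}\|y_j^t\|^2\le2k\mathcal H$. Substituting these bounds into (11) and maximizing over $K$ gives
$$\mathcal H\le a^2+\frac{40k}{pN}\sum_j\Xi_j+\frac{\mathcal H}4+\frac{\mathcal H}4.$$
By (10), $\mathbb E\mathcal H\le2a^2+160k^2s(\ell+1)/(pn)$.

*Conclusion.* Let $\bar g=k^{-1}\sum_{t=0}^{k-1}g^t$. Then $\|\bar g-m\|^2\le\mathcal H$, and $D_j\bar g=y_j^k/(\omega k)$ for every $j\notin\hat S$. By (2) and $k^2\le p$,
$$\mathrm{MV}(\hat S)\le2\|\bar g-m\|^2+2\sum_{j\notin\hat S}\|D_j\bar g\|^2\le\frac{10p}{k^2}\mathcal H.$$
Hence $\Lambda\le20pa^2/k^2+1600s(\ell+1)/n$, which completes the proof. ∎
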